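\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Cumulants of the discrete total variation limit law:\\
a short proof through order four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Under the uniform null, with $n$ cells fixed and $N\to\infty$ observations, the discrete
total variation of a multinomial histogram, divided by $\sqrt N$, converges in law to a
scaled sum of absolute successive differences of a normal sample. Bani\'c and Elezovi\'c
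expressed the cumulants of this limit through order four by eleven elementary constants.
Their proof uses Nabeya's bivariate and trivariate absolute moments and six further
Gaussian integrals. We give a short proof of the whole theorem, with all the constants,
from Stein's identity and Sheppard's arcsine formula. One integration by parts serves
twice. It removes a repeated edge from a joint cumulant, and it turns a chain of two
edges into a single edge plus a quadratic in the normal distribution function. We also
shorten the proof of their large-$n$ law for non-uniform nulls, and extend it from
positive $C^1$ profiles to profiles of bounded variation that are bounded away from zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $N$ observations fall independently into $n\ge2$ ordered cells with positive
probabilities $\mathbf r=(r_1,\ldots,r_n)$, and let $X_i$ be the count in cell $i$. With
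$\Delta_i=r_{i+1}-r_i$, the discrete total variation centered at $\mathbf r$ is
\[
	d_{\mathbf r}=\sum_{i=1}^{n-1}|X_{i+1}-X_i-N\Delta_i| .
\]
For fixed $n$ and $N\to\infty$, $d_{\mathbf r}/\sqrt N$ has a limit in law
$Q_{\mathbf r}$. Under the uniform null $r_i=1/n$ the limit is
\begin{equation}\label{eq:S}
	S=\frac1{\sqrt n}\sum_{j=1}^{n-1}|W_{j+1}-W_j|,
	\qquad W_1,W_2,\ldots\ \text{i.i.d.\ }\mathcal N(0,1).
\end{equation}
We call the successive differences \emph{edges}. The central result of Bani\'c and
Elezovi\'c~\cite[Theorem~4.2]{BE} gives the first four cumulants of $S$ in elementary
closed form for every $n$. It supplies the limiting skewness and kurtosis used in their
tail approximations. The purpose of this paper is a simpler proof of that theorem.

\paragraph{Relation to the literature.}
The variance of the sum in~\eqref{eq:S} goes back to Hoel~\cite{hoel}.
Kamat~\cite{kamat} found its third and fourth moments, leaving one integral in the
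absolute moment of four consecutive edges to quadrature. Finch~\cite{finch}, continuing
work of Mehta and Normand~\cite{MN}, obtained that moment exactly. He specialised
Nabeya's general formulas~\cite{nabeya51,nabeya52,nabeya61}, which involve partial
correlations of first and second order. The proof in~\cite{BE} avoids the four-variate
formula by conditioning on the middle observation and evaluating six integrals. For
fewer than four edges it quotes three bivariate and three trivariate absolute moments,
and it then converts the moments into cumulants.

We keep from~\cite{BE} the expansion in connected clusters and the conditioning on the
middle observation, including the function $\psi$ below and the value
$\E\psi(W)^2=2/15$. For a general null we keep their comparison with a one-dependent sum.
Gaussian integration by parts across a jump is also a known device. It underlies the
recurrences for folded and truncated normal moments of Kan and Robotti~\cite{KR}; see
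also~\cite[Section~3.2]{JN}.

\paragraph{Contributions.}
\begin{enumerate}
\item A repeated edge is removed directly in the cumulants of order three and four
(Lemma~\ref{lem:repeat}). Seven of the eleven constants thereby become polynomials in
$\sqrt{2/\pi}$ and constants of lower order.
\item A chain of two edges is reduced to a single edge plus $\psi$
(identity~\eqref{eq:contract}). The three-edge and four-edge moments then come from the
same bivariate calculation (Lemma~\ref{lem:chain}). Together these steps prove the
cumulant theorem (Theorem~\ref{thm:main}) without quoting any of Nabeya's formulas.
\item The profile law~\cite[Theorem~4.11]{BE}, which carries the constants over to a
non-uniform null as $n\to\infty$, gets a short proof. It holds for all profiles of
bounded variation that are bounded away from zero (Theorem~\ref{thm:profile}).
\end{enumerate}

\paragraph{Organisation.}
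Section~\ref{sec:limit} recalls the limit law. Section~\ref{sec:cumulants} states and
proves the cumulant theorem, and Section~\ref{sec:profile} treats the profile law.
Section~\ref{sec:discussion} compares the proofs with the earlier ones.

\section{The limit law}\label{sec:limit}

Take independent $V_i\sim\mathcal N(0,r_i)$ and put
\[
	T=\sum_{i=1}^nV_i,\qquad G_i=V_{i+1}-V_i-\Delta_iT,\qquad
	Q_{\mathbf r}=\sum_{i=1}^{n-1}|G_i| .
\]
For the uniform null all $\Delta_i$ vanish, and $Q_{\mathbf r}$ is the variable $S$
of~\eqref{eq:S}. The next statement is contained in~\cite[Theorem~3.1 and
Proposition~4.9]{BE}; we recall the standard argument for completeness.

\begin{proposition}[The folded limit]\label{prop:limit}
For fixed $n$ and $\mathbf r$, $d_{\mathbf r}/\sqrt N\to Q_{\mathbf r}$ in law and with
all moments as $N\to\infty$. The variable $T$ is standard normal and independent of
$\mathbf G=(G_1,\ldots,G_{n-1})$.
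\end{proposition}

\begin{proof}
The vector $(X_i-Nr_i)_i$ is a sum of $N$ bounded, centered i.i.d.\ vectors with
covariances $r_i\delta_{ij}-r_ir_j$. These are also the covariances of $(V_i-r_iT)_i$, so
the central limit theorem gives the limit in law. Each moment of the normalised sum is
bounded in $N$, so the moments converge. Finally $\Var T=1$ and $\Cov(G_i,T)=0$.
\end{proof}

\section{Limiting cumulants under the uniform null}\label{sec:cumulants}

\subsection{Clusters and constants}

Write
\[
	\sigma=\sqrt{2/n},\qquad c=\sqrt{2/\pi},\qquad
	Z_j=(W_{j+1}-W_j)/\sqrt2,\qquad H_j=|Z_j|-c .
\]
Then $S=\sigma\sum_{j<n}|Z_j|$ and $\E H_j=0$. The correlation $\rho_{ij}$ of $Z_i$ and
$Z_j$ is $1$, $-\frac12$ or $0$ according as $|i-j|$ is $0$, $1$ or larger. We abbreviate
the joint cumulant $\kappa(H_i,H_j,\ldots)$ to $\kappa_{ij\ldots}$.

\begin{lemma}[Clusters; {\cite{LS}, \cite[Lemma~4.1]{BE}}]\label{lem:cluster}
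Let $Y_1,Y_2,\ldots$ be independent normal variables. A joint cumulant of variables
$|Y_{j+1}-Y_j|$ is zero unless the indices $j$ occurring in it form an interval.
\end{lemma}

\begin{proof}
A gap separates the variables into two independent groups. The joint cumulant
generating function is then a sum of one term for each group, and its mixed derivatives
vanish.
\end{proof}

\begin{theorem}[Cumulants through order four; {\cite[Theorem~4.2]{BE}}]\label{thm:main}
Let $n\ge2$ and $x_+=\max(x,0)$. The uniform limit $S$ has $\E S=(n-1)c\sigma$ and
\begin{align*}
	\kappa_2(S)/\sigma^2&=(n-1)A+2(n-2)B,\\
	\kappa_3(S)/\sigma^3&=(n-1)a_3+6(n-2)c_{21}+6(n-3)_+c_{111},\\
	\kappa_4(S)/\sigma^4&=(n-1)b_1+(n-2)(8b_{31}+6b_{22})\\
	&\qquad+(n-3)_+(12b_{121}+24b_{\mathrm{end}})+24(n-4)_+b_{1111},
\end{align*}
with the constants of Table~\ref{tab:constants}. In particular the three right-hand
sides equal
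\[
	(n-1)(A+2B)-2B,\qquad (n-1)C-e_3,\qquad (n-1)C_4-e_4
\]
for $n\ge2$, $n\ge3$ and $n\ge4$ respectively, where
\begin{gather*}
	C=a_3+6c_{21}+6c_{111},\qquad
	C_4=b_1+8b_{31}+6b_{22}+12b_{121}+24b_{\mathrm{end}}+24b_{1111},\\
	e_3=6c_{21}+12c_{111},\qquad
	e_4=8b_{31}+6b_{22}+24b_{121}+48b_{\mathrm{end}}+72b_{1111}.
\end{gather*}
\end{theorem}

\begin{table}[ht]
\centering\small
\caption{The constants of Theorem~\ref{thm:main}, with $\theta=\arcsin\frac13$ and
$\omega=\sqrt5+3\arcsin\frac23+\sqrt3\arccos\frac14$.}
\label{tab:constants}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
&cumulant&closed form\\
\midrule
$A$&$\kappa_{11}$&$1-\frac2\pi$\\
$B$&$\kappa_{12}$&$\frac{\sqrt3-2}\pi+\frac16$\\
$a_3$&$\kappa_{111}$&$\sqrt2\,\pi^{-3/2}(4-\pi)$\\
$c_{21}$&$\kappa_{112}$&$\sqrt2\,\pi^{-3/2}\bigl(4-2\sqrt3-\frac\pi{12}\bigr)$\\
$c_{111}$&$\kappa_{123}$&$\sqrt2\,\pi^{-3/2}\bigl(2+\sqrt2-2\sqrt3+\frac\pi6-\frac32\theta\bigr)$\\
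$b_1$&$\kappa_{1111}$&$\pi^{-2}(8\pi-24)$\\
$b_{31}$&$\kappa_{1112}$&$\pi^{-2}\bigl[12\sqrt3-24+(\frac52-\frac{3\sqrt3}4)\pi\bigr]$\\
$b_{22}$&$\kappa_{1122}$&$\pi^{-2}\bigl[16\sqrt3-30+\frac23(1-\sqrt3)\pi+\frac49\pi^2\bigr]$\\
$b_{121}$&$\kappa_{1223}$&$\pi^{-2}\bigl[16\sqrt3-22-4\sqrt2+\frac23(1-\sqrt3)\pi-\frac1{18}\pi^2+6\theta\bigr]$\\
$b_{\mathrm{end}}$&$\kappa_{1123}$&$\pi^{-2}\bigl[8\sqrt3-8-4\sqrt2+(\frac{\sqrt3}4-\frac76)\pi+6\theta\bigr]$\\
$b_{1111}$&$\kappa_{1234}$&$\pi^{-2}\bigl[6\sqrt3-7-4\sqrt2-(\frac32+\frac{\sqrt3}3)\pi+\frac1{180}\pi^2+6\theta+\omega\bigr]$\\
\midrule
$C$&&$\sqrt2\,\pi^{-3/2}\bigl(40+6\sqrt2-24\sqrt3-\frac\pi2-9\theta\bigr)$\\
$C_4$&&$\pi^{-2}\bigl[720\sqrt3-1020-240\sqrt2-(24+20\sqrt3)\pi+\frac{32}{15}\pi^2+360\theta+24\omega\bigr]$\\
\bottomrule
\end{tabular}
\end{table}

The proof comes after three lemmas: an integration by parts and its two applications.

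\subsection{One integration by parts}

We use two classical facts about a centered Gaussian vector
$(\zeta,\eta_1,\ldots,\eta_k)$, possibly singular, with all $\Var\eta_j>0$. They are
Sheppard's formula~\cite{sheppard} and Stein's identity~\cite{stein}:
\begin{align}
	\E[\sgn\eta_1\sgn\eta_2]&=c^2\arcsin\Corr(\eta_1,\eta_2),\label{eq:sheppard}\\
	\E\Bigl[\zeta\prod_jF_j(\eta_j)\Bigr]
	&=\sum_j\Cov(\zeta,\eta_j)\,\E\Bigl[F_j'(\eta_j)\prod_{l\ne j}F_l(\eta_l)\Bigr].
	\label{eq:stein}
\end{align}
Here the $F_j$ are Lipschitz. (This case follows from the smooth one by mollification,
because each $\eta_j$ has a density.)

\begin{lemma}[Stein's identity with a sign]\label{lem:parts}
Let $(\zeta,\xi,\eta)$ be centered Gaussian, possibly singular, with $\Var\xi>0$ and
$\Var\eta>0$. For Lipschitz $F$,
\[
	\E[\zeta\sgn(\xi)F(\eta)]
	=\frac{c\,\Cov(\zeta,\xi)}{\sqrt{\Var\xi}}\,\E[F(\eta)\mid\xi=0]
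	+\Cov(\zeta,\eta)\,\E[\sgn(\xi)F'(\eta)] .
\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:stein} with $\sgn x$ replaced by $\max\{-1,\min\{1,x/\varepsilon\}\}$,
and let $\varepsilon\downarrow0$. The coefficient of $\Cov(\zeta,\xi)$ is
$\varepsilon^{-1}\E[F(\eta);\,|\xi|<\varepsilon]$. Since $\E[F(\eta)\mid\xi=x]$ is
continuous in $x$, it tends to $2(2\pi\Var\xi)^{-1/2}\,\E[F(\eta)\mid\xi=0]$. The other
two expectations converge by dominated convergence.
\end{proof}

\subsection{Repeated edges}

\begin{lemma}[Removing a repeated edge]\label{lem:repeat}
Put $\alpha_{jk}=c^2\bigl(\sqrt{1-\rho_{jk}^2}-1\bigr)$ and
$\beta_{jk}=c^2\arcsin\rho_{jk}$. For all $i,j,k$, distinct or not,
\begin{align}
	\kappa_{jk}&=\alpha_{jk}+\rho_{jk}\beta_{jk},\label{eq:k2}\\
	\kappa_{iij}&=c\rho_{ij}^2-2c\kappa_{ij},\label{eq:k3}\\
	\kappa_{iijk}&=(\rho_{ij}^2+\rho_{ik}^2)\alpha_{jk}+2\rho_{ij}\rho_{ik}\beta_{jk}
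	-2c\kappa_{ijk}-2\kappa_{ij}\kappa_{ik}.\label{eq:k4}
\end{align}
These identities hold for jointly normal standard variables $Z_j$ with any correlations.
\end{lemma}

\begin{proof}
Given $Z_j=0$, the variable $Z_k$ is centered normal with variance $1-\rho_{jk}^2$. So
Lemma~\ref{lem:parts} and~\eqref{eq:sheppard} give
\[
	\E[Z_i\sgn Z_j]=c\rho_{ij},\qquad
	\E[Z_i\sgn(Z_j)H_k]=\rho_{ij}\alpha_{jk}+\rho_{ik}\beta_{jk}.
\]
The second formula with $i=j$ is~\eqref{eq:k2}. Now apply~\eqref{eq:stein} with
$\zeta=Z_i$ to the products $Z_iH_j$ and $Z_iH_jH_k$:
\begin{align*}
	\E[(Z_i^2-1)H_j]&=\rho_{ij}\E[Z_i\sgn Z_j]=c\rho_{ij}^2,\\
	\E[(Z_i^2-1)H_jH_k]&=\rho_{ij}\E[Z_i\sgn(Z_j)H_k]+\rho_{ik}\E[Z_i\sgn(Z_k)H_j]\\
	&=(\rho_{ij}^2+\rho_{ik}^2)\alpha_{jk}+2\rho_{ij}\rho_{ik}\beta_{jk}.
\end{align*}
Because the $H$'s are centered,
\[
	\kappa_{iij}=\E[(H_i^2-\E H_i^2)H_j],\qquad
	\kappa_{iijk}=\E[(H_i^2-\E H_i^2)H_jH_k]-2\kappa_{ij}\kappa_{ik}.
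\]
Substituting $H_i^2-\E H_i^2=(Z_i^2-1)-2cH_i$ gives~\eqref{eq:k3} and~\eqref{eq:k4}.
\end{proof}

\subsection{Distinct edges}

Only $c_{111}$ and $b_{1111}$ are not covered by Lemma~\ref{lem:repeat}. For these we
need $M_L=\E|Z_1\cdots Z_L|$ with $L=3,4$.

\begin{lemma}[Chains of three and four edges]\label{lem:chain}
With $\theta$ and $\omega$ as in Table~\ref{tab:constants},
\[
	M_3=\sqrt2\,\pi^{-3/2}\Bigl(\sqrt2+\frac\pi2-\frac32\theta\Bigr),\qquad
	M_4=\pi^{-2}\Bigl(\omega-\frac\pi2+\frac{\pi^2}{30}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $W,W',W''$ be independent standard normal, with density $\varphi$ and distribution
function $\Phi$. For $t,v>0$ write $\E_tF=\E F(\sqrt t\,W)$ and
\[
	g_v(w)=\E|w-\sqrt v\,W'|,\qquad s_v(w)=\E\sgn(w-\sqrt v\,W'),\qquad
	\psi=\tfrac12(1-s_1^2).
\]
Note that $s_1=2\Phi-1$ is increasing and that $s_1(W)$ is uniform on $(-1,1)$. Take
$\zeta=\xi=W-\sqrt v\,W'$ and $\eta=W$ in Lemma~\ref{lem:parts}. Given $\xi=0$, the
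variance of $W$ is $v/(1+v)$, so
\begin{equation}\label{eq:edge}
	\E_1[g_vF]=c\sqrt{1+v}\;\E_{v/(1+v)}F+\E_1[s_vF'] .
\end{equation}

\emph{Two edges reduce to one.} Let
$h(w)=\E\bigl[|W_2-W_1|\,|w-W_2|\bigr]$. Formula~\eqref{eq:edge} with $v=1$ and
$F(x)=|x-w|$ reads
\begin{equation}\label{eq:contract}
	h(w)=\frac2{\sqrt\pi}\,g_{1/2}(w)+\frac12\int_{-1}^1y\sgn\bigl(y-s_1(w)\bigr)\,dy
	=\frac2{\sqrt\pi}\,g_{1/2}(w)+\psi(w).
\end{equation}
Given $W_3$, the edges on its two sides are independent. Hence
\begin{equation}\label{eq:arms}
	2^{3/2}M_3=\E_1[hg_1],\qquad 4M_4=\E_1[h^2].
\end{equation}

\emph{The three products.} First,
$\E_1[\psi^2]=\frac18\int_{-1}^1(1-y^2)^2\,dy=\frac2{15}$. Second, $\E_1[g_ug_v]$ is the
mean absolute product of $W-\sqrt u\,W'$ and $W-\sqrt v\,W''$. These have variances
$1+u$, $1+v$ and covariance $1$, so~\eqref{eq:k2} gives
\begin{equation}\label{eq:gg}
	\E_1[g_ug_v]=\frac2\pi\Bigl(\sqrt{u+v+uv}+\arcsin\frac1{\sqrt{(1+u)(1+v)}}\Bigr).
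\end{equation}
Third, take $F=\psi$ in~\eqref{eq:edge}. Here $\psi'=-2\varphi s_1$, and $2\varphi^2$ is
$\pi^{-1/2}$ times the $\mathcal N(0,\frac12)$ density, so
\[
	\E_1[g_v\psi]=\tfrac12c\sqrt{1+v}\,\bigl(1-\E_{v/(1+v)}[s_1^2]\bigr)
	-\pi^{-1/2}\,\E_{1/2}[s_1s_v].
\]
By~\eqref{eq:sheppard}, $\E_t[s_us_v]=\frac2\pi\arcsin\bigl(t/\sqrt{(t+u)(t+v)}\bigr)$.
Therefore
\begin{equation}\label{eq:gpsi}
	\pi^{3/2}\,\E_1[g_v\psi]=\sqrt{2+2v}\,\arccos\frac v{1+2v}-2\arcsin\frac1{\sqrt{3+6v}} .
\end{equation}

\emph{Substitution.} Insert~\eqref{eq:contract} into~\eqref{eq:arms}, and
use~\eqref{eq:gg} and~\eqref{eq:gpsi} with $u=\frac12$, first for $v=1$ and then for
$v=\frac12$:
\begin{align*}
	(2\pi)^{3/2}M_3&=4\Bigl(\sqrt2+\arcsin\tfrac1{\sqrt3}\Bigr)
	+\Bigl(2\arccos\tfrac13-2\arcsin\tfrac13\Bigr),\\
	\pi^2M_4&=\Bigl(\sqrt5+2\arcsin\tfrac23\Bigr)
	+\Bigl(\sqrt3\arccos\tfrac14-2\arcsin\tfrac1{\sqrt6}\Bigr)+\frac{\pi^2}{30}.
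\end{align*}
These are the stated values, since $2\arcsin x=\frac\pi2-\arcsin(1-2x^2)$ for
$0\le x\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The mean follows from $\E|Z_j|=c$. Expand $\kappa_m(S)$ by multilinearity. By
Lemma~\ref{lem:cluster}, a nonzero term uses $L$ consecutive edges, with positive
multiplicities $k_1,\ldots,k_L$ of sum $m$. Such a pattern has $(n-L)_+$ positions and
$m!/(k_1!\cdots k_L!)$ orderings. Its cumulant is unchanged by translation and by
reversal. This gives the three expansions, and collecting the coefficient of $n-1$ gives
their affine forms.

It remains to evaluate the constants. For $|j-k|=0,1,2$ the pair
$(\alpha_{jk},\beta_{jk})$ equals
\[
	\bigl(-\tfrac2\pi,\,1\bigr),\qquad
	\bigl(\tfrac{\sqrt3-2}\pi,\,-\tfrac13\bigr),\qquad (0,0)
\]
respectively, so~\eqref{eq:k2} gives $A$ and $B$. Next, $M_L$ is the sum over all
partitions of $\{1,\ldots,L\}$ of the products of the cumulants of the blocks. By
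Lemma~\ref{lem:cluster} only partitions into intervals contribute, whence
\[
	c_{111}=M_3-2cB-c^3,\qquad b_{1111}=M_4-2c\,c_{111}-B^2-3c^2B-c^4 .
\]
The other seven constants are instances of~\eqref{eq:k3} and~\eqref{eq:k4}:
\begin{align*}
	a_3&=c-2cA, & c_{21}&=\tfrac14c-2cB,\\
	b_1&=2A-2c\,a_3-2A^2, & b_{31}&=\tfrac54(B-\tfrac16)+\tfrac13-2c\,c_{21}-2AB,\\
	b_{22}&=\tfrac12A-2c\,c_{21}-2B^2, & b_{121}&=-2c\,c_{111}-2B^2,\\
	b_{\mathrm{end}}&=\tfrac14(B-\tfrac16)-2c\,c_{111}.
\end{align*}
Inserting Lemma~\ref{lem:chain} and $c=\sqrt{2/\pi}$ and multiplying out gives the eleven
constants of Table~\ref{tab:constants}. The entries $C$ and $C_4$ are their stated linear
combinations.
\end{proof}

\section{A general null: the profile law}\label{sec:profile}

The cumulants per edge of the unscaled sum $\sqrt n\,S$ are
\[
	\ell_1=2/\sqrt\pi,\qquad \ell_2=2(A+2B),\qquad \ell_3=2^{3/2}C,\qquad \ell_4=4C_4 .
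\]
For a law with cumulants $\kappa_m$, the skewness and the excess kurtosis are
$\gamma_1=\kappa_3/\kappa_2^{3/2}$ and $\gamma_2=\kappa_4/\kappa_2^2$. Their ratios to
those of the gamma law with the same mean and variance are
$R_3=\kappa_1\kappa_3/(2\kappa_2^2)$ and $R_4=\kappa_1^2\kappa_4/(6\kappa_2^3)$. For
positive $f\in C^1$ the next theorem is~\cite[Theorem~4.11]{BE}, and its variance part
is~\cite[Proposition~4.4]{BE4}.

\begin{theorem}[Profiles of bounded variation]\label{thm:profile}
Let $f$ have bounded variation on $[0,1]$, with $\inf f>0$. Put
$r_i=f(i/n)/\sum_{k=1}^nf(k/n)$ and $I_a=\int_0^1f^a\big/\bigl(\int_0^1f\bigr)^a$. As
$n\to\infty$,
\begin{equation}\label{eq:profile}
	n^{m/2-1}\kappa_m(Q_{\mathbf r})\to\ell_mI_{m/2},\qquad m=1,2,3,4.
\end{equation}
Consequently $\Var Q_{\mathbf r}\to\ell_2$, and the law of $Q_{\mathbf r}$ satisfies
\[
	\sqrt n\,\gamma_1\to\frac{\ell_3}{\ell_2^{3/2}}I_{3/2},\quad
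	n\gamma_2\to\frac{\ell_4}{\ell_2^2}I_2,\quad
	R_3\to\frac{\ell_1\ell_3}{2\ell_2^2}I_{1/2}I_{3/2},\quad
	R_4\to\frac{\ell_1^2\ell_4}{6\ell_2^3}I_{1/2}^2I_2 .
\]
\end{theorem}

\begin{proof}
Normalise $\int f=1$, write $Q=Q_{\mathbf r}$, and let $K$ denote constants independent
of $n$. The function $f$ is bounded and continuous off a countable set, hence Riemann
integrable. Thus
\[
	K^{-1}\le nr_i\le K,\qquad \sum_i|\Delta_i|\le K/n,\qquad
	nr_{\lceil nx\rceil+j}\to f(x)
\]
for every fixed $j$ and almost every $x\in(0,1)$.

\emph{The sum without $T$.} Let $Q^0=\sum_i|V_{i+1}-V_i|$ and fix any $m\ge1$. In the
multilinear expansion of $\kappa_m(\sqrt n\,Q^0)$, let $\lambda_{n,i}$ collect the terms
whose least edge index is $i$, with $\lambda_{n,n}=0$. By Lemma~\ref{lem:cluster} these
terms come from a fixed finite list of patterns. Writing $\sqrt n\,V_j=\sqrt{nr_j}\,W_j$
shows that each is a continuous function of the variances $nr_j$ involved, homogeneous of
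degree $m/2$. So the $\lambda_{n,i}$ are uniformly bounded, and
$\lambda_{n,\lceil nx\rceil}\to\ell_mf(x)^{m/2}$ almost everywhere. Here $\ell_m$ is the
sum over all patterns at unit variances; for $m\le4$ it is the constant above, by the
count in the proof of Theorem~\ref{thm:main}. By bounded convergence,
\begin{equation}\label{eq:Q0}
	n^{m/2-1}\kappa_m(Q^0)=\int_0^1\lambda_{n,\lceil nx\rceil}\,dx\to\ell_mI_{m/2}.
\end{equation}
In particular every cumulant of $Q^0$ of order at least two is bounded in $n$, and hence
so is every central moment.

\emph{The effect of $T$.} The difference
\[
	R=Q^0-Q=\sum_i\bigl(|G_i+\Delta_iT|-|G_i|\bigr)
\]
satisfies $|R|\le K|T|/n$. So the central moments of $Q$ are bounded as well. For
$m=2,3,4$, multilinearity and H\"older's inequality give
\[
	\kappa_m(Q^0)=\kappa_m(Q)+m\,\kappa(Q,\ldots,Q,R)+O(n^{-2}).
\]
The mixed cumulant equals $\E[PR]$, where $P$ is a polynomial in $Q-\E Q$ of degree $m-1$
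with bounded coefficients, so that $\E P^2\le K$. Since $P$ is a function of
$\mathbf G$, we may replace $R$ here by $\bar R=\E[R\mid\mathbf G]$. As $T$ is centered
and independent of $\mathbf G$, Jensen's inequality and the bound on $R$ give
$0\le\bar R\le K/n$. Moreover
\[
	\E\bar R=c\sum_i\Bigl(\sqrt{r_i+r_{i+1}}-\sqrt{r_i+r_{i+1}-\Delta_i^2}\Bigr)
	\le K\sqrt n\sum_i\Delta_i^2\le Kn^{-3/2}.
\]
Hence $\E\bar R^2\le Kn^{-5/2}$, and the Cauchy--Schwarz inequality yields
$\kappa_m(Q^0)-\kappa_m(Q)=O(n^{-5/4})$. For $m=1$ the difference is $\E\bar R$, which
obeys the same bound. With~\eqref{eq:Q0} this proves~\eqref{eq:profile}, and the other
limits follow by division.
\end{proof}

\section{Discussion}\label{sec:discussion}

\emph{The uniform null.} In~\cite[Lemma~4.3]{BE} the function $h$ is written as an
error-function term plus a Gaussian term plus $\psi$, and the six products in $h^2$ are
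integrated separately. Identity~\eqref{eq:contract} says that the first two terms
together are again the mean length of an edge, whose free endpoint has variance
$\frac12$. Keeping them together leaves the bivariate formulas~\eqref{eq:gg}
and~\eqref{eq:gpsi} and one polynomial integral. The same formulas give $M_3$, for
which~\cite{finch} and~\cite{BE} both use Nabeya's trivariate formula. All moments with a
repeated edge are replaced by Lemma~\ref{lem:repeat}.

\emph{A general null.} The proof in~\cite{BE} linearises the absolute values, bounds the
probability of a sign change, and uses the Marcinkiewicz--Zygmund and Rosenthal
inequalities. Averaging over $T$ first makes these steps unnecessary, because $\bar R$ is
nonnegative and has an explicit mean. This is also why $f$ may have jumps.

\emph{What is not covered.} We have not reproved the remaining results of~\cite{BE}, such
as the third cumulant for a general null at fixed $n$ and the tail estimates. The
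question raised there of elementary constants at order five and above is not settled
here. Conditioning on $W_3$ and $W_4$ gives $2^{5/2}M_5=\E[h(W)\,|W-W'|\,h(W')]$.
By~\eqref{eq:contract} this contains the term $\E[\psi(W)\,|W-W'|\,\psi(W')]$, which we
have not evaluated in elementary form.

\end{document}
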